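\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Two Windows Suffice for $D$-ary Fringe-Limited Coding
with Convex Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fringe of a prefix code is the difference between its longest and
shortest codeword lengths. An optimal code of fringe at most $d$ can be
found by solving a bounded-length coding problem in every window of
lengths $[a,a+d]$, which takes $O(nd^2)$ time with Baer's $D$-ary
Package-Merge algorithm. This paper asks how the optimum changes as the
window slides. For every convex increasing penalty on length, the cost
of the best code with shortest length $a$ and fringe at most $d$ is
shown to be convex in $a$. In fact it never exceeds the mean of the
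linear relaxations at $a-1$ and $a+1$. The relaxation therefore names
two adjacent windows, one of which contains an optimal code. Within a
window, it also leaves only $O(D^{d-1})$ of the $nd$ items of
Package-Merge undecided. Given $n$ sorted probabilities and
constant-time arithmetic and penalty evaluation, the fringe-limited and
bounded-length problems are both solved deterministically in
$O(n\max\{1,d-\log_D n\})$ time and $O(n)$ space. This is linear time
for $d\le\log_D n+O(1)$, and the optimal costs for all
$d\le\lceil\log_D n\rceil$ together take only $O(n)$ time.
\end{abstract}

\section{Introduction}
\label{intro}

Let a source have $n$ symbols with probabilities
$p_1\ge p_2\ge\cdots\ge p_n>0$, supplied in this order in an array.
(They need not be normalized.) A prefix code over $D\ge2$ letters with
integer codeword lengths $l_1,\ldots,l_n$ exists exactly when the Kraft
sum $\kappa=\sum_i D^{-l_i}$ is at most $1$. Huffman's
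algorithm~\cite{Huff} minimizes $\sum_i p_il_i$ over such codes. We
allow the more general cost $\sum_i p_i\varphi(l_i)$, where the
\emph{penalty} $\varphi$ is convex and increasing~\cite{Baer06}.

Table-driven decoders benefit from a narrow range of codeword
lengths~\cite{MoTu}, and there are two ways to impose one. In
\emph{bounded-length} coding, introduced by Baer~\cite{Baer07,BaerFull},
every length must lie in a given \emph{window} $[a,a+d]$. In
\emph{fringe-limited} coding, proposed by
Abrahams~\cite[p.~121]{Abr}, only $d$ is given:
$$
\begin{array}{ll}
\mbox{Minimize} & \sum_i p_i\varphi(l_i)\\
\mbox{subject to} & \sum_i D^{-l_i}\le 1,\quad l_i\in\mathbb Z_+,\\
& \max_i l_i-\min_i l_i\le d.
\end{array}
$$
Baer solves the first problem in $O(nd)$ time and $O(n)$ space. He
solves the second in $O(nd^2)$ time by trying every relevant window.

Such a search treats the windows as unrelated problems. How does the
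optimal cost depend on the position of the window, and can the right
position be told before any code is built? With real lengths the cost
would be convex in the position. Integer lengths need not inherit such
properties; the integer optimum is, for instance, not convex in the
Kraft budget~\cite{SeSe}.

We show that convexity survives when position is measured by the length
of the shortest codeword, and that a linear relaxation narrows the best
position to two consecutive integers. The same relaxation settles most
of the choices inside a window. As a result, both problems can be solved
in $O(n)$ space and
\begin{equation}
O\bigl(n+n(d-\log_D n)^+\bigr)
\label{time}
\end{equation}
time, where $t^+=\max\{t,0\}$. Throughout, as in~\cite{Baer07}, the
input is sorted, and arithmetic operations, comparisons and evaluations
of $\varphi$ take constant time. All algorithms are deterministic.

Section~\ref{prelim} reviews earlier work and sets up the relaxation.
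Section~\ref{position} proves convexity and locates the window.
Section~\ref{algorithm} gives the algorithm for a fixed window, and
Section~\ref{fringe} applies these results to fringe-limited coding.

\section{Preliminaries}
\label{prelim}

The closest earlier results are the following.
\begin{enumerate}
\item Package-Merge is due to Larmore and Hirschberg~\cite{LaHi}. Its
extensions in~\cite{Baer06,Baer07,BaerFull} give the best bounds we know
of for general convex penalties. At $D=2$ and $d=\lceil\log_2 n\rceil$
these are $O(n\log n)$ for one window and $O(n\log^2 n)$ for limited
fringe, whereas (\ref{time}) is $O(n)$.
\item For binary expected length with maximum length $l_{\max}$, reverse
Package-Merge~\cite{TuMo96} takes $O(n(l_{\max}-\log_2 n+1))$ time. The
bound (\ref{time}) has the same form, with $d=l_{\max}-l_{\min}$ in
place of $l_{\max}$.
\item For that problem Chi and Lian~\cite{ChLi}, improving on
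Schieber~\cite{Schi}, obtain $O(n\log l_{\max})$ time through shortest
paths in Monge graphs. Their method costs $O(n\log\log n)$ per window at
$d=\lceil\log_2 n\rceil$. We use it for expected length when $d$ is
large.
\item For unconstrained binary Huffman codes, $p_1$ nearly determines
the shortest length~\cite{MoKu}, and sorted inputs with very few
distinct codeword lengths need only sublinearly many
comparisons~\cite{BeEl}. Seddighin and Seddighin~\cite{SeSe} exploit a
narrow range of lengths in a parallel algorithm, proving convexity in
the Kraft budget along residue classes.
\end{enumerate}
We also borrow three standard tools from the study of knapsack problems:
the greedy solution of the relaxation~\cite{Dan}, the restriction to a
\emph{core} of items near the greedy threshold~\cite{BaZe}, and exchange
arguments for proximity, as in~\cite{EiWe}.

\textit{The key idea:} Rounding the relaxation wastes less Kraft budget
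than a unit change in the shortest length does. Because $D^{-l}$ is
strictly convex, the shortest codeword alone gives the cost a second
difference of that same order. For $D\ge3$ this pays for the rounding
outright. For $D=2$ it pays for half, and the rest can be charged to the
next window.

The cases $n\le D$ and $d=0$ are trivial, so let $n>D$ and $d\ge1$.
Subtracting a constant, let $\varphi(0)=0$. As is usual, we append the
fewest dummy symbols of probability $0$ that make $D-1$ divide $n-1$.
This costs nothing in any window. Indeed, the number of unused words of
length $a+d$ is nonnegative and congruent to $1-n$ modulo $D-1$, so the
dummies fit at that length. Put
$$
m=\lceil\log_D n\rceil,\qquad R=\frac{n-1}{D-1}\in\mathbb Z .
$$
The dummies do not change $m$. We use the nodeset notation
of~\cite{Larm,Baer07}.

\begin{definition}
A \emph{node} is a pair $v=(i,l)$ with \emph{column} $1\le i\le n$ and
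\emph{level} $l\ge1$. Its \emph{width} is $\rho(v)=D^{-l}$, its
\emph{weight} is $\mu(v)=p_i(\varphi(l)-\varphi(l-1))$, and its
\emph{density} is $\mu(v)/\rho(v)$. Width and weight extend additively
to sets.

In the \emph{plain} window $[a,a+d]$, the nodes on levels at most $a$
are \emph{compulsory} and those on levels $a+1,\ldots,a+d$ are
\emph{optional}. The \emph{anchored} window is the same, except that
column $1$ has no optional nodes. A \emph{selection} consists of all
compulsory nodes and some optional ones. It is \emph{feasible} if its
width is at least $R$.
\end{definition}

A length vector in the window gives the selection $\{(i,l):l\le l_i\}$.
Its weight is the cost of the vector, and its width is
$(n-\kappa)/(D-1)$, so it is feasible exactly when $\kappa\le1$.
Conversely, take a feasible selection and move the nodes of each column
to the smallest levels of that column. Width does not decrease and, since
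$\varphi$ is convex, weight does not increase. A feasible selection of
minimum weight thus yields an optimal code for the window, with $l_1=a$
in the anchored case.

Let $G_d(a)$ be this minimum weight for the anchored window. It is
finite exactly when $D^{-a}+(n-1)D^{-a-d}\le1$, that is, for $a\ge a_0$,
where $1\le a_0=a_0(d)\le m$. Sorting the lengths of a code does not
increase its cost, so $G_d(a)$ is the least cost of a code with shortest
length exactly $a$ and fringe at most $d$. The fringe-limited optimum is
$\min_a G_d(a)$. Let $a_d^*$ be the least $a$ attaining it.

The following divisibility fact is standard (cf.~\cite{LaHi,BaerFull}).

\begin{lemma}
\label{subset}
Let $u$ be a power of $D$ and $T$ a nonnegative integer multiple of $u$.
A finite set of nodes, each of width at most $u$ and together of width
at least $T$, has a subset of width exactly $T$.
\end{lemma}

\begin{IEEEproof}
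Add the nodes in order of nonincreasing width. Each partial sum is a
multiple of the next width, and so is $T$. The sums therefore cannot
jump over $T$.
\end{IEEEproof}

A \emph{fractional selection} $x$ takes each optional node $v$ to an
extent $x_v\in[0,1]$. Let $\hat G_d(a)\le G_d(a)$ be the minimum weight
of a feasible fractional selection in the anchored window. This is the
\emph{relaxation}. For $a\ge m$ the compulsory nodes suffice, so
$\hat G_d(a)=G_d(a)=\varphi(a)\sum_i p_i$, which increases with $a$.

For $\lambda\ge0$ write $\mu_\lambda=\mu-\lambda\rho$. In either kind of
window, define
$$
L=\lambda R+\sum_{v\ \mathrm{compulsory}}\mu_\lambda(v)
+\sum_{v\ \mathrm{optional}}\min\{0,\mu_\lambda(v)\}.
$$
For the anchored window we write $L_d(a,\lambda)$. Expanding
$\mu(x)=\mu_\lambda(x)+\lambda\rho(x)$ shows that every fractional
selection satisfies
\begin{multline}
\mu(x)-L=\lambda\bigl(\rho(x)-R\bigr)\\
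+\sum_{v\ \mathrm{optional}}
\Bigl[x_v\,\mu_\lambda(v)^++(1-x_v)\bigl(-\mu_\lambda(v)\bigr)^+\Bigr].
\label{slack}
\end{multline}
All terms on the right are nonnegative when $x$ is feasible. Hence
$L_d(a,\lambda)\le\hat G_d(a)$ for every $\lambda\ge0$.

Order the optional nodes by increasing density, breaking ties by smaller
level and then by larger column. The \emph{greedy selection} $N$ takes
the shortest initial segment that gives feasibility. Its \emph{excess}
is $r=\rho(N)-R$. Its \emph{threshold} $\lambda$ is the density of the
last optional node taken, or $0$ if none is taken. If one is taken, then
$0\le r<D^{-a-1}$.

At this threshold the sum in (\ref{slack}) vanishes for $N$. When
$\lambda>0$, discarding width $r$ from the last node makes the first term
vanish as well. In an anchored window, therefore,
\begin{equation}
\hat G_d(a)=L_d(a,\lambda)=\mu(N)-\lambda r.
\label{greedy}
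\end{equation}

\begin{lemma}
\label{search}
In either kind of window, $\lambda$, $r$ and the number of nodes of $N$
on each optional level can be found in $O(d^2\log^2 n)$ time. Given the
suffix sums of the $p_i$, so can $\hat G_d(a)$.
\end{lemma}

\begin{IEEEproof}
Assume that the compulsory nodes do not suffice. Each level is already
sorted in the greedy order. Given an optional node $v$, one binary search
per level finds the initial segment ending at $v$, and hence whether it
gives feasibility. This test takes $O(d\log n)$ time. On each level, a
binary search with this test finds the first node that passes, if any.
The earliest of these is the last node of $N$. The level counts and the
suffix sums give $\mu(N)$, and (\ref{greedy}) gives $\hat G_d(a)$.
\end{IEEEproof}

\section{The Position of the Window}
\label{position}

All windows in this section are anchored.

\begin{lemma}
\label{curve}
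For $a\ge1$ and $\lambda\ge0$,
\begin{multline*}
L_d(a-1,\lambda)+L_d(a+1,\lambda)\\
\ge 2L_d(a,\lambda)+\lambda(D-1)D^{-a-1}.
\end{multline*}
\end{lemma}

\begin{IEEEproof}
In passing from $a-1$ to $a$, level $a$ becomes compulsory and level
$a+d$ becomes optional outside column $1$. Thus
$L_d(a,\lambda)-L_d(a-1,\lambda)$ equals
$$
\mu_\lambda(1,a)+\sum_{i\ge2}
\Bigl[\mu_\lambda(i,a)^++\min\{0,\mu_\lambda(i,a+d)\}\Bigr].
$$
By convexity of $\varphi$,
$$
\mu_\lambda(i,l+1)-\mu_\lambda(i,l)\ge\lambda(D-1)D^{-l-1}\ge0 .
$$
When $a$ is replaced by $a+1$, no term of the sum decreases, and the
first term increases by at least $\lambda(D-1)D^{-a-1}$.
\end{IEEEproof}

The main inequality bounds an integer optimum from above by relaxed
optima.

\begin{theorem}
\label{main}
For every $D\ge2$, every convex increasing $\varphi$, every $d\ge1$ and
every $a>a_0$,
$$
2G_d(a)\le\hat G_d(a-1)+\hat G_d(a+1).
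$$
In particular, $G_d$ and $\hat G_d$ are convex on $a\ge a_0$.
\end{theorem}

\begin{IEEEproof}
Convexity follows from the inequality because $\hat G_d\le G_d$. To
prove the inequality, let $N$ be the greedy selection of window $a$,
with threshold $\lambda$ and excess $r$. Put $u=D^{-a-1}$ and
$$
E=\hat G_d(a+1)-L_d(a+1,\lambda)\ge0 .
$$
By Lemma~\ref{curve},
$$
\hat G_d(a-1)+\hat G_d(a+1)\ge2L_d(a,\lambda)+\lambda(D-1)u+E .
$$
It is thus enough to find a feasible selection $N'$ in window $a$ with
\begin{equation}
\mu(N')-L_d(a,\lambda)\le\tfrac12\lambda(D-1)u+\tfrac12E .
\label{goal}
\end{equation}
For $N'=N$ the left side is $\lambda r$. This settles the case
$\lambda=0$. If $\lambda>0$, then $r<u$, which settles $D\ge3$. Suppose
from now on that $D=2$ and $\lambda>0$.

\textit{Trimming $N$.} Let $Q$ be the set of nodes of $N$ on levels
$a+2$ and beyond. Each has width at most $u/2$. For $v\in Q$ put
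$s(v)=-\mu_\lambda(v)$, so that $0\le s(v)\le\lambda\rho(v)$. Both $R$
and $\rho(N\setminus Q)$ are multiples of $u$. Hence $\rho(Q)-r$ is a
multiple of $u$, and $\rho(Q)\ge r$.

List $Q$ in nondecreasing order of $s(v)/\rho(v)$, and let $Q'$ be the
longest initial segment of width at most $r$. Either the next node does
not fit, or $Q'=Q$ and $\rho(Q')=r$. In both cases $r-\rho(Q')<u/2$. The
selection $N'=N\setminus Q'$ is feasible, and (\ref{slack}) gives
\begin{align*}
\mu(N')-L_d(a,\lambda)&=\lambda\bigl(r-\rho(Q')\bigr)+s(Q')\\
&\le\tfrac12\lambda u+s(Q').
\end{align*}
To obtain (\ref{goal}), it remains to show that $E\ge2s(Q')$.

\textit{Charging window $a+1$.} Let $x$ attain $\hat G_d(a+1)$, and put
$t=\rho(x)-R\ge0$. Every $v\in Q$ is optional in window $a+1$; put
$z_v=1-x_v$. Applying (\ref{slack}) in that window,
\begin{equation}
E\ge\lambda t+\sum_{v\in Q}z_v s(v).
\label{charge}
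\end{equation}
All of $N\setminus Q$ is compulsory there. So is the node $(1,a+1)$,
which has width $u$ and is not in $N$. Therefore
$R+t\ge R+r+u-\sum_{v\in Q}z_v\rho(v)$, and
\begin{equation}
t+\sum_{v\in Q}z_v\rho(v)\ge r+u\ge2\rho(Q').
\label{twice}
\end{equation}

Let $\sigma\in[0,\lambda]$ be the largest ratio $s(v)/\rho(v)$ in $Q'$,
or $0$ if $Q'$ is empty. Then $s-\sigma\rho$ is nonpositive on $Q'$ and
nonnegative on $Q\setminus Q'$. By (\ref{charge}) and (\ref{twice}),
\begin{align*}
E&\ge\sigma\Bigl(t+\sum_{v\in Q}z_v\rho(v)\Bigr)
+\sum_{v\in Q}z_v\bigl(s(v)-\sigma\rho(v)\bigr)\\
&\ge2\sigma\rho(Q')+s(Q')-\sigma\rho(Q')\ \ge\ 2s(Q'),
\end{align*}
as required.
\end{IEEEproof}

An inequality of this kind lets the smaller function locate the minimum
of the larger one.

\begin{lemma}
\label{locate}
Let $f\le g$ be real functions on the integers $a\ge a_0$, with
$2g(a)\le f(a-1)+f(a+1)$ for all $a>a_0$. If $c$ is the least $a>a_0$
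with $f(a-1)\le f(a+1)$, then the least minimizer of $g$ is $c-1$ or
$c$.
\end{lemma}

\begin{IEEEproof}
The function $g$ is convex, and $g(c)\le f(c+1)\le g(c+1)$. If
$c-1>a_0$, then $f(c)<f(c-2)$ by the choice of $c$, and so
$g(c-1)<f(c-2)\le g(c-2)$.
\end{IEEEproof}

Let $c_d$ be the least $a>a_0$ with $\hat G_d(a-1)\le\hat G_d(a+1)$.
Since $\hat G_d$ increases from $m$ on, $c_d\le m+1$. Let $\hat a\le m$
be the least minimizer of $\hat G_{m+3}$.

\begin{theorem}
\label{two}
For every convex increasing $\varphi$ and every $d\ge1$,
$$
a_d^*\in\{c_d-1,\,c_d\}.
$$
Moreover, $|a_d^*-\hat a|\le1$ for all $d\ge m+3$.
\end{theorem}

\begin{IEEEproof}
The first claim follows from Theorem~\ref{main} and Lemma~\ref{locate}
with $f=\hat G_d$ and $g=G_d$.

For the second, let $d\ge e=m+3$. Then $a_0(d)=a_0(e)=1$ and
$\hat G_d\le\hat G_e$. Fix $a\ge2$, put $u=D^{-a-1}$, and let $\lambda$
be the threshold of the window $[a,a+e]$. Enlarging $[b,b+e]$ to
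$[b,b+d]$ adds optional nodes of total width at most
$nD^{-b-e}\le D^{-b-3}$. Since $\mu_\lambda\ge-\lambda\rho$,
$$
\hat G_d(b)\ge L_d(b,\lambda)\ge L_e(b,\lambda)-\lambda D^{-b-3}.
$$
Add this for $b=a-1$ and $b=a+1$. The error terms total
$\lambda u(D^{-1}+D^{-3})\le\lambda u$, so Lemma~\ref{curve} and
(\ref{greedy}) give
$$
\hat G_d(a-1)+\hat G_d(a+1)\ge2L_e(a,\lambda)=2\hat G_e(a).
$$
Lemma~\ref{locate} with $f=\hat G_d$ and $g=\hat G_e$ now places
$\hat a$ in $\{c_d-1,c_d\}$, which also contains $a_d^*$.
\end{IEEEproof}

Thus the lower end of the best window has almost stopped moving once $d$
reaches $m+3$.

It would not do simply to take the window with the best relaxation. Let
$D=2$, $d=3$, $\varphi(l)=l$ and $(p_i)=(14,9,6,6,3)$. Then $c_3=2$ and
$$
\hat G_3(1)=84.5<\hat G_3(2)=G_3(2)=85<G_3(1)=86 ,
$$
the integer optima being attained by the lengths $(2,2,2,3,3)$ and
$(1,3,3,3,3)$. Here $a_3^*=c_3$. If $14$ is replaced by $16$, then $c_3$
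is unchanged but $G_3(1)=88<G_3(2)=89$. Both cases of Theorem~\ref{two}
therefore occur.

\section{A Bounded-Length Algorithm}
\label{algorithm}

We now fix a plain window $[a,a+d]$, which is the problem
of~\cite{Baer07}. Only the increments of $\varphi$ inside the window
matter, so it makes no difference that the penalty there is written as a
function of $l-a$. We assume $D^a<n\le D^{a+d}$, since the problem is
otherwise trivial or infeasible. The \emph{profile} of a code is the
number of its codewords of each length. For sorted probabilities, an
optimal profile determines an optimal length vector.

\begin{theorem}
\label{window}
Given sorted probabilities and a convex increasing penalty, the profile
of an optimal code with lengths in $[a,a+d]$ can be found in
$O(K+d^2\log^2 n)$ time, where
$$
K=\sum_{j=1}^{d}\min\{n,3D^{j-1}\}\le6D^{d-1}.
$$
The length vector can be found in $O(n+n(d-\log_D n)^+)$ time and $O(n)$
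space.
\end{theorem}

We use Package-Merge in the following
form~\cite[Theorem~1 and Section~II]{Baer07}. Suppose that items have
widths that are powers of $D$, and are sorted by weight within each
width. If some subset has a prescribed total width, then a lightest such
subset is found in time linear in the number of items.

Rank the nodes of a level from the lightest, so that $(i,l)$ has rank
$n+1-i$.

\medskip
\noindent\textbf{Core Package-Merge Procedure}
\begin{enumerate}
\item For $1\le j\le d$, find the number $g_j$ of nodes of the greedy
selection on level $a+j$.
\item Accept the compulsory nodes and, on level $a+j$, the nodes of rank
at most $g_j-2D^{j-1}$. Reject those of rank above $g_j+D^{j-1}$. The
remaining nodes form the \emph{core}.
\item Use Package-Merge to find a lightest subset of the core that
brings the accepted width to exactly $R$.
\end{enumerate}

\begin{IEEEproof}[Proof of Theorem~\ref{window}]
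Let $N$ be the greedy selection, with threshold $\lambda$ and excess
$r$, and put $u=D^{-a-1}$. The compulsory width falls short of $R$ by a
positive multiple of $u$. Thus $r<u$ and, by Lemma~\ref{subset}, some
feasible selection of minimum weight has width exactly $R$. Among these
choose $M$ with $|M\setminus N|$ least. Note that
$\rho(N\setminus M)=\rho(M\setminus N)+r$.

Suppose that $\rho(M\setminus N)\ge u$. By Lemma~\ref{subset}, each of
$M\setminus N$ and $N\setminus M$ has a subset of width $u$. The first
has weight at least $\lambda u$ and the second at most $\lambda u$.
Exchanging them contradicts the choice of $M$. Hence
$$
\rho(M\setminus N)<u,\qquad\rho(N\setminus M)<2u .
$$
A node on level $a+j$ has width $u/D^{j-1}$, so the number $k_j$ of
nodes of $M$ on that level satisfies
$$
g_j-2D^{j-1}<k_j<g_j+D^{j-1}.
$$
Replacing these nodes by those of ranks $1,\ldots,k_j$ preserves the
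width and does not increase the weight. The result contains every
accepted node and no rejected one. The procedure therefore finds a
feasible selection of minimum weight.

Now let $k_1,\ldots,k_d$ be the level counts of the selection found. We
may again take the lightest nodes on each level. Moving the nodes of
each column to its smallest levels then amounts to sorting the $k_j$
into nonincreasing order. After this, $k_j$ is the number of codewords
of length at least $a+j$.

Step~1 takes $O(d^2\log^2 n)$ time by Lemma~\ref{search}, and the core
has at most $K$ nodes. This proves the first bound.

For the second bound, if $d>2m$ we use the $O(nd)$-time, $O(n)$-space
algorithm of~\cite[Section~III]{Baer07}, since then $d<2(d-m)$. If
$d\le2m$, then $d^2\log^2n=O(n)$ and
$$
K\le6D^{m-1}+n(d-m)^+\le6n+n(d-\log_D n)^+ .
$$
As for space, Package-Merge works on one level at a time and holds
$O(n)$ weights. The items it uses on a level form an initial segment of
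that level's sorted list. The counts $k_j$ can thus be traced back from
one bit per item, recording whether it is a node or a package
(cf.~\cite{TuMo95}). There are at most $2K=O(n\log n)$ items, so these
bits fit in $O(n)$ words.
\end{IEEEproof}

For the binary window $[16,32]$ considered in~\cite{Baer07}, the core
has fewer than $200{,}000$ nodes whatever $n$ may be, while the full
grid has $16n$.

The term $D^{d-1}$ is needed by any deterministic algorithm for the
profile, even for expected length. Let $a\ge1$ and $d\ge2$. Take $D^a-2$
symbols of weight $2D^{d-1}$, one of weight $q=D^{d-1}$, and $D^d$ light
symbols of weight $1$. By (\ref{slack}) with $\lambda=D^{a+d}$, the
optimal codes are of exactly two kinds. In the first, the light symbols
have length $a+d$ and all others have length $a$. The second is obtained
from the first by lengthening the symbol of weight $q$ by one and
shortening $D^{d-1}$ light symbols by one.

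Perturb the weights slightly, so that the light ones are distinct and
$q$ is the sum of the $D^{d-1}$ largest of them. The two kinds remain
tied for optimality. If an algorithm leaves one of those $D^{d-1}$
weights unread, a small change to that weight makes its answer wrong.

\section{Optimal Codes of Limited Fringe}
\label{fringe}

\begin{theorem}
\label{all}
Given sorted probabilities and a convex increasing penalty, the lengths
of an optimal $D$-ary code of fringe at most $d$ can be found in
$O(n+n(d-\log_D n)^+)$ time and $O(n)$ space. Optimal costs and profiles
for all $d\le\lceil\log_D n\rceil$ can be found in $O(n)$ time in total.
\end{theorem}

\begin{IEEEproof}
Compute the suffix sums of the $p_i$ once. If $d\le m+3$, evaluate
$\hat G_d(a)$ for $a_0\le a\le m+2$ to obtain $c_d$. If $d>m+3$, obtain
$\hat a$ from $\hat G_{m+3}$ in the same way. By Lemma~\ref{search},
either takes $O(\log^5n)$ time. Theorem~\ref{two} then gives two
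candidates for $a_d^*$ in the first case and three in the second.

Solve the plain window $[a,a+d]$ for each candidate $a$ by
Theorem~\ref{window}, and keep the best code. Each code found has fringe
at most $d$, and the one for $a=a_d^*$ costs at most $G_d(a_d^*)$. The
best of them is therefore optimal.

For $d\le m$, the profile and its cost take $O(D^{d-1}+\log^5n)$ time
once the suffix sums are known. The total over all such $d$ is
$O(D^{m-1}+\log^6n)=O(n)$.
\end{IEEEproof}

For a general penalty and $d\ge2\log_D n$, this bound is $O(nd)$. It
removes the search over windows but does not improve the cost of a
single window. The reduction, however, works with any bounded-length
algorithm, making at most three calls with $O(n)$ additional time. For
expected length this gives a better bound when $d$ is large.

\begin{corollary}
For $\varphi(l)=l$, sorted probabilities and any $d\ge1$, the lengths of
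an optimal $D$-ary code of fringe at most $d$ can be found in
$O(n\log(d+1))$ time.
\end{corollary}

\begin{IEEEproof}
It suffices to solve one plain window with $D^a<n\le D^{a+d}$. We use
the path formulation of~\cite{LaPr} and~\cite[Section~VIII]{BaerFull}.
For $0\le k\le n$, let $S(k)$ be the sum of the $k$ smallest
probabilities. Extend $S$ beyond $n$ with slope $dS(n)$, so that it
remains convex. Put $Y=(n-D^a)/(D-1)$. On the vertices $0,\ldots,Y$,
give each edge $y\to y'$ with $y<y'$ the weight $S(Dy'-y)$. These
weights have the concave Monge property because $S$ is convex.

Some optimal code has $\kappa=1$~\cite{Baer07}. Let $k_j$ count its
codewords of length at least $a+j$, and put
$y_j=\sum_{h>j}k_hD^{j-h}$. Then $y_0=Y$, $y_d=0$ and
$k_j=Dy_{j-1}-y_j$, so the $y_j$ are integers. Since the $k_j$ are
nonincreasing, $k_j>0$ implies $(D-1)y_j<k_j$, that is, $y_j<y_{j-1}$.
The code thus gives a path from $0$ to $Y$ with at most $d$ edges. The
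weight of this path is the cost of the code less $aS(n)$, and is at most
$dS(n)$.

Conversely, a shortest path with at most $d$ edges has no edge with
$Dy'-y>n$, since such an edge weighs more than $dS(n)$. Its edges
therefore give the level counts of a selection of width $R$, whose
weight is that of the path plus $aS(n)$.

In a concave Monge graph, an unrestricted shortest path can be found in
$O(Y)$ time, and the least weight of a path with exactly $h$ edges is
convex in $h$ (see~\cite[Section~2 and Lemma~3.5]{ChLi}). If the
unrestricted path has $h_0$ edges, we may thus take $h=\min\{d,h_0\}$. A
shortest path with exactly $h$ edges can be found in $O(Y\log(h+1))$
time~\cite[Theorem~1.2]{ChLi}.
\end{IEEEproof}

\end{document}
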